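# Minimum Probabilistic Finite State Learning on Binary Data Sets: Optimal Inapproximability, State Explosion and Context Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely an efficient algorithm can approach the smallest unifilar probabilistic finite state machine that is statistically consistent with an observed sequence. Paulson and Griffin showed that exact minimization is NP-hard when the alphabet grows with the input. We show that, for binary sequences of length $N$, it is NP-hard to distinguish an optimum of at most $N^{\epsilon}$ states from one of at least $N^{1-\epsilon}$ states. The exponent is optimal, and the result holds for the $\chi^2$ and Kolmogorov–Smirnov tests with any fixed threshold. Under the Exponential Time Hypothesis, state explosion is exponential: when $k$ states suffice, no polynomial time algorithm can guarantee $2^{O(k^\beta)}$ states for any $\beta<1/3$. Both results hold when every history is observed with both next symbols. On such data, a context tree uses at most $\min\{2^{k-1},\,5n\log k/\log n\}$ states, where $n$ is the number of histories and $k\ge2$. Without the unifilar constraint, the binary problem is solvable in polynomial time.

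## I. Introduction

Computational mechanics describes a process by grouping together the histories that predict the same future. The groups are the states of a hidden Markov model that is *unifilar*: a state and an emitted symbol determine the next state. The CSSR algorithm [1] estimates such a model from one sequence by applying a statistical test to the next-symbol frequencies of histories of length at most $L$.

Paulson and Griffin [2] observed that CSSR can use more states than necessary on finite data. They formulated exact minimization as the Minimum State Deterministic pFSA problem (MSDpFSA), and their main theorem is that this problem is NP-hard. Their reduction from clique covering uses an alphabet that grows with the graph, and it makes the unifilar constraint hold automatically. They left the quality of polynomial time approximations for future work. We know of no earlier hardness result for MSDpFSA over a fixed alphabet.

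More is known about learning from labeled words. Gold [3] proved that finding a smallest consistent automaton is NP-hard, and Pitt and Warmuth [4] excluded every guarantee polynomial in the optimum. Chalermsook, Laekhanukit and Nanongkai [5] used graph products to obtain a hardness factor $N^{1-\epsilon}$ for samples of size $N$. Dumitru, Yoshinaka and Shinohara [6] proved NP-completeness for the labeled prefixes of one binary string. Kristensen and Miltersen [7] reduced coloring to minimizing decision diagrams for partial truth tables. In a probabilistic setting, Kiefer and Tang [8] proved NP-completeness for approximate bisimulation quotients of a given Markov chain.

These results do not transfer directly. The input to MSDpFSA has no labels, so every constraint must come from overlapping substring counts in a single sequence. Moreover, the state must be a function of the last $L$ symbols.

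In this paper we give an explicit binary data gadget that meets both requirements with almost no loss in size. Combined with a product construction adapted from [5], it yields the optimal hardness exponent. A second reduction, based on parallel repetition, shows that efficient algorithms suffer exponential state explosion unless the Exponential Time Hypothesis fails. For comparison, the CSSR examples in [2] lose a constant factor. We then prove upper bounds of the same general form for context trees.

## II. Notation and Preliminaries

The alphabet is $\{0,1\}$, and $\log$ has base 2. An instance consists of a sequence $\mathbf y$ of length $N$ and an integer $L\ge1$. A *history* is a substring of $\mathbf y$ of length $L$. Let $W$ be the set of histories and let $n=|W|\le N$. For a history $w=w_1\cdots w_L$ and a symbol $b$, write $w\cdot b=w_2\cdots w_Lb$. The *count vector* of $w$ is
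$$c(w)=\big(\#(w0,\mathbf y),\ \#(w1,\mathbf y)\big),$$
where $\#$ counts occurrences. An instance is *complete* if every binary word of length $L+1$ occurs in $\mathbf y$. In that case $n=2^L$.

A *test* is a reflexive, symmetric, polynomial time decidable relation $\approx$ on count vectors. The test *rejects* the pairs that are not related. Suppose two vectors have totals $n_1,n_2>0$ and proportions of zeros $p_1\ne p_2$, and let $\bar p=(n_1p_1+n_2p_2)/(n_1+n_2)$. Pearson's $\chi^2$ test rejects when
$$X^2=\frac{n_1n_2}{n_1+n_2}\cdot\frac{(p_1-p_2)^2}{\bar p(1-\bar p)}>\tau. \tag{1}$$
The Kolmogorov–Smirnov test rejects when
$$|p_1-p_2|>\kappa\sqrt{1/n_1+1/n_2}. \tag{2}$$
The thresholds $\tau,\kappa$ are fixed positive rationals that set the significance level. Neither test rejects if the proportions are equal or a total is zero.

### A. A Practical Problem with Statistical Tests

Statistical agreement need not be transitive. Table I gives an example for Pearson's test at the 5% level, where $\tau=3.84$. The middle vector may share a state with either of the others, but those two may not share a state.

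**Table I. Values of $X^2$**

| | $(14,6)$ | $(10,10)$ | $(6,14)$ |
|---|---|---|---|
| $(14,6)$ | 0 | 1.67 | 6.40 |
| $(10,10)$ | 1.67 | 0 | 1.67 |
| $(6,14)$ | 6.40 | 1.67 | 0 |

This is the only feature of the test that our reductions use.

**Definition 1.** A test is *admissible* if there are integers $0<d<M$ such that the vectors
$$c_+=(M+d,M-d),\qquad c_0=(M,M),\qquad c_-=(M-d,M+d)$$
satisfy $c_+\approx c_0$, $c_0\approx c_-$ and $c_+\not\approx c_-$.

The Appendix shows that (1) and (2) are admissible for every threshold. Given an admissible test, we fix the constants $M$ and $d$. An instance is *balanced* if $W=\{0,1\}^L$ and every count vector is $c_+$, $c_0$ or $c_-$. A balanced instance is complete and has $N=2Mn+L$.

## III. Problem Formulation

The following definition restates the integer programs of [2].

**Definition 2 (MSDpFSA and MSNDpFSA).** A map $S$ from $W$ onto a state set $Q$ is *feasible* if, whenever $S(w)=S(w')$,

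1. $c(w)\approx c(w')$, and
2. $S(w\cdot b)=S(w'\cdot b)$ for each $b$ with $w\cdot b,\ w'\cdot b\in W$.

MSDpFSA asks for a feasible map minimizing $|Q|$. We denote the minimum by $\mathrm{OPT}$. The non-deterministic problem MSNDpFSA omits condition 2.

**Remark 1.** On a complete instance every transition is observed, and a feasible map defines a total transition function by $\delta(S(w),b)=S(w\cdot b)$. Extending $\delta$ to words gives
$$\delta(q,w)=S(w)\qquad\text{for all }q\in Q,\ w\in\{0,1\}^L. \tag{3}$$

## IV. Computational Complexity of Binary MSDpFSA

We proceed in stages. (i) We show that the binary non-deterministic problem is easy, so a reduction must use the unifilar constraint. (ii) We build the data gadget. (iii) We apply it twice, to bound the achievable number of states in terms of $N$ and in terms of $\mathrm{OPT}$.

### A. The Non-Deterministic Problem

**Theorem IV.1.** *For tests (1) and (2), binary MSNDpFSA is solvable in polynomial time.*

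*Proof.* Write $w\prec w'$ if the test rejects their count vectors and $w$ has the smaller proportion of zeros. We show that $\prec$ is transitive. Take three vectors with totals $n_i$ and proportions $p_1<p_2<p_3$, and suppose that the pairs $(1,2)$ and $(2,3)$ are rejected.

For test (2),
$$p_3-p_1>\kappa/\sqrt{n_1}+\kappa/\sqrt{n_3}\ge\kappa\sqrt{1/n_1+1/n_3}.$$

For test (1), define
$$g_i(p)=n_i\cdot\frac{|p-p_i|}{p}\cdot\frac{|p-p_i|}{1-p},\qquad 0<p<1.$$
Both fractions are nondecreasing as $p$ moves away from $p_i$. The statistic of a pair is $X_{ij}^2=g_i(\bar p)+g_j(\bar p)$, where $\bar p$ is the pooled proportion of that pair.

For the pair $(1,2)$, concavity of $p(1-p)$ gives $\bar p(1-\bar p)\ge\frac{n_2}{n_1+n_2}p_2(1-p_2)$. Substituting in (1) yields $g_1(p_2)\ge X_{12}^2>\tau$. Symmetrically, $g_3(p_2)>\tau$. Now let $\bar p$ be the pooled proportion of $(1,3)$. If $\bar p\ge p_2$ then $g_1(\bar p)>\tau$, and otherwise $g_3(\bar p)>\tau$. Hence $X_{13}^2>\tau$.

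Thus $\prec$ is a strict partial order, and the permitted states are its antichains. As in Mirsky's theorem [9], group the histories by the length of the longest chain ending at them. The groups are antichains. Their number is the length of a longest chain, which is a lower bound for every solution. ∎

### B. The Data Gadget

For the rest of Section IV, fix an admissible test.

A *program* on $\ell$ bits is a layered decision diagram with levels $0,\dots,\ell$ and a start node in level $0$. Each node in level $i<\ell$ has a $0$-successor and a $1$-successor in level $i+1$. Each node in level $\ell$ has an output $\pm1$. The program reads its input from left to right, and its *width* is the size of its largest level. For $f:\{0,1\}^\ell\to\{-1,0,1\}$, let $\mathrm{wd}(f)$ be the least width of a program that outputs $f(x)$ whenever $f(x)\neq0$.

**Proposition IV.2.** *Let $s$ divide $\ell$, and let $L=(s+1)(\ell/s+1)+1$. From the table of $f$ one can construct, in deterministic time $2^{O(L)}$, a balanced instance with history length $L$ such that*
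$$\mathrm{wd}(f)\le\mathrm{OPT}\le2(s+3)L\cdot\mathrm{wd}(f).$$

*Proof.* Split $x\in\{0,1\}^\ell$ into blocks $x^{(i)}$ of length $s$, and put
$$e(x)=1^{s+1}\,0x^{(1)}\,0x^{(2)}\cdots0x^{(\ell/s)}\in\{0,1\}^{L-1}.$$
Define $g(e(x))=f(x)$, and let $g(u)=0$ for all other $u\in\{0,1\}^{L-1}$.

*The sequence.* Form a directed multigraph on $\{0,1\}^L$ as follows. For all symbols $a,b$ and all $u\in\{0,1\}^{L-1}$, draw
$$M+(-1)^{a+b}\,d\,g(u)$$
edges from $au$ to $ub$. Summing over $b$ shows that every out-degree is $2M$, and summing over $a$ shows that every in-degree is $2M$. All multiplicities are positive, so the graph is strongly connected and has an Euler tour.

Let $\mathbf y$ be the first vertex of the tour followed by the last symbol of each subsequent vertex. The occurrences of $aub$ in $\mathbf y$ correspond to the edges from $au$ to $ub$. Hence $c(au)$ is $c_+$, $c_0$ or $c_-$ according as $(-1)^ag(u)$ is $1$, $0$ or $-1$. The instance is balanced, and condition 1 says exactly that no state contains both a $c_+$ history and a $c_-$ history.

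*Lower bound.* Let $S:W\to Q$ be feasible and fix $q_0\in Q$. Build a program whose levels are copies of $Q$, with start node $\delta(q_0,01^{s+1})$. On reading $x_i$ at $q$, it moves to $\delta(q,0x_i)$ if $x_i$ begins a block, and to $\delta(q,x_i)$ otherwise. By (3), it ends at $S(0e(x))$. Give a state the output $-1$ if it contains a $c_-$ history, and $+1$ otherwise. By condition 1, the output is $f(x)$ whenever $f(x)\ne0$. Hence $\mathrm{wd}(f)\le|Q|$.

*Upper bound.* Fix a program for $f$ of width $\mathrm{wd}(f)$. A *marker* is a word $a1^{s+1}0$ with $a\in\{0,1\}$. For a history $w$, let $\mathrm{run}(w)$ be the number of trailing ones, capped at $s+2$.

If $w$ contains no marker, set $\Phi(w)=\bot$. Otherwise let $a$ be the first symbol of the rightmost marker, and let $z$ be the part of $w$ after that marker, so that $|z|\le L-s-3$. Delete from $z$ the symbols whose positions are multiples of $s+1$. At most $\ell$ symbols remain, and they lead the program to some node $q$. Set $\Phi(w)=(a,|z|,q)$.

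Define $S(w)=(\mathrm{run}(w),\Phi(w))$. The number of values is at most
$$(s+3)\big(1+2(L-s-2)\,\mathrm{wd}(f)\big)\le2(s+3)L\cdot\mathrm{wd}(f).$$

For condition 2, we show that $S(w)$ and $b$ determine $S(w\cdot b)$. They clearly determine $\mathrm{run}(w\cdot b)$. For $\Phi$ there are three cases.

- If $b=0$ and $\mathrm{run}(w)\ge s+1$, then $w\cdot b$ ends with a marker. Its first symbol is $1$ exactly when $\mathrm{run}(w)=s+2$, and the new $z$ is empty.
- Otherwise, if $\Phi(w)=\bot$ or $|z|=L-s-3$, then $w\cdot b$ has no marker. In the latter case, the only marker of $w$ began at its first position.
- In the remaining case, $a$ is unchanged and $z$ becomes $zb$. The new node is determined by $|z|$, $q$ and $b$.

For condition 1, note that a history with count vector $c_\pm$ has the form $ae(x)$ with $f(x)\ne0$. Its only marker is at the start. Thus $\Phi$ records $a$ and the final node of the program on $x$, and these determine the sign $(-1)^af(x)$. Histories of opposite signs therefore have different states. ∎

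### C. Hardness of Approximation

We use two facts about the chromatic number $\chi(G)$ of a graph with $m$ vertices.

- For every $\eta>0$, it is NP-hard to distinguish $\chi(G)\le m^\eta$ from $\chi(G)\ge m^{1-\eta}$ (Zuckerman [10]).
- There is a probability distribution on the vertices under which every independent set has mass at most $(1+\ln m)/\chi(G)$. This is the dual form of Lovász's bound on fractional covers [11].

We can now prove the main result. The function $f$ below is a variant of the graph product construction of [5].

**Theorem IV.3.** *For every admissible test and every $\epsilon\in(0,1/2)$, it is NP-hard to distinguish balanced binary instances of MSDpFSA with $\mathrm{OPT}\le N^\epsilon$ from those with $\mathrm{OPT}\ge N^{1-\epsilon}$.*

*Proof.* Let $G=(V,E)$ have $m$ vertices, with $m$ large. Let $r=\lceil\log m\rceil$ and $1\le t\le r$. Encode tuples $(v_1,\dots,v_t,j,v)\in V^t\times\{1,\dots,t\}\times V$ using $r$ bits per entry, so that $\ell=(t+2)r$. Let $f=1$ if $v=v_j$, and let $f=-1$ if $v$ is adjacent to $v_j$. Let $f=0$ on all other words.

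Fix an optimal coloring. A program can store the colors of $v_1,\dots,v_t$, keep the $j$th, and compare it with the color of $v$. It also stores the bits read so far of the current entry. Hence $\mathrm{wd}(f)\le2m\,\chi(G)^t$.

Conversely, take any program for $f$, and consider the tuples in $V^t$ that lead to one node of level $tr$. For each $j$, their $j$th entries form an independent set. Indeed, if two tuples had adjacent entries $v_j$ and $v_j'$, the continuation $(j,v_j)$ would require opposite outputs. Under the $t$-fold product of the distribution above, these tuples therefore have mass at most $((1+\ln m)/\chi(G))^t$. The masses over all nodes of the level sum to one, so $\mathrm{wd}(f)\ge(\chi(G)/(1+\ln m))^t$.

Apply Proposition IV.2 with $s=r$. Then $L=(r+1)(t+3)+1$, and for large $m$,
$$m^{t+3}\le N=O\big((4m)^{t+3}\big),\qquad
\Big(\frac{\chi(G)}{1+\ln m}\Big)^t\le\mathrm{OPT}\le m^2\chi(G)^t. \tag{4}$$

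Take the constant $t=\lceil6/\epsilon\rceil$ and $\eta=1/t$. The reduction runs in polynomial time, and $N\le m^{t+4}$ for large $m$. If $\chi(G)\le m^\eta$, then $\mathrm{OPT}\le m^3\le N^\epsilon$. If $\chi(G)\ge m^{1-\eta}$, then
$$\mathrm{OPT}\ge m^{t-2}\ge N^{1-6/(t+4)}\ge N^{1-\epsilon}.\qquad∎$$

**Remark 2.** Unless NP has quasi-polynomial time algorithms, there is $\theta<1$ for which even the ratio $N/2^{(\log N)^\theta}$ is unattainable in polynomial time. Under this assumption, [10] gives $\gamma\in(0,1)$ such that $\chi(G)$ cannot be approximated within $m/2^{(\log m)^{1-\gamma}}$ in quasi-polynomial time. Take $t=\lceil(\log m)^\gamma\rceil$ and $\theta=(1+\gamma/2)/(1+\gamma)$. Then $N$ is quasi-polynomial in $m$, and $(\log N)^\theta\ge(\log m)^{1+\gamma/2}$. If an algorithm with the stated ratio returned $K$ states, then by (4) the number $(1+\ln m)K^{1/t}$ would approximate $\chi(G)$ within $m/2^{\Omega((\log m)^{1-\gamma/2})}$, a contradiction.

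### D. State Explosion for Every Efficient Algorithm

Theorem IV.3 excludes every guarantee polynomial in $\mathrm{OPT}$, unless P = NP. For an exponential gap we use the following.

- The Exponential Time Hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$ [12].
- There are constants $B,\gamma>0$ and a polynomial time map from such formulas to 3-CNF formulas $\varphi$ with $\nu$ variables, where $m\le\nu\le m(\log m)^{O(1)}$. Each variable occurs in between $1$ and $B$ clauses. Satisfiable formulas map to satisfiable formulas. Otherwise, every assignment violates at least a $\gamma$ fraction of the clauses of $\varphi$. This is Dinur's PCP theorem [13], followed by the linear size occurrence reduction of [14] and, if needed, by taking disjoint copies.
- In the $T$-fold *clause–variable game*, Alice receives $T$ independent uniformly random clauses, and Bob receives a random variable from each. Without communicating, they assign values to the variables they see. They win if, in every coordinate, Alice satisfies her clause and agrees with Bob. In the unsatisfiable case, Raz's parallel repetition theorem [15] bounds their winning probability by $2^{-cT}$ for a constant $c>0$.

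Our small machine checks linear equations at a hidden assignment, in the spirit of the counter machines of [4]. A narrow program must confuse some nontrivial equations with trivial ones. We use these confusions to give each player a short list of answers, and we apply the standard device of letting one player guess a short message from the other.

**Theorem IV.4.** *Assume ETH, and fix an admissible test and $\beta<1/3$. No polynomial time algorithm returns a feasible solution with $2^{O(\mathrm{OPT}^\beta)}$ states on every balanced binary instance.*

*Proof.* Let $\varphi$ be as above, with $m$ large. Put $T=\lfloor\sqrt m/\log^2m\rfloor$ and $h=\lceil\log m\rceil$. In time $2^{O(T\log m)}=2^{o(m)}$ we check that every $T$-tuple of clauses is satisfiable. If one is not, then $\varphi$ is unsatisfiable and we stop.

*Construction.* Divide the variables into $T$ buckets of size at most $\lceil\nu/T\rceil\le2\nu/T$. A set of variables is *light* if it has at most $3h$ members in each bucket. Let $r=\lceil\log(1+\lceil\nu/T\rceil)\rceil$.

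A *form* is a binary word containing, for each bucket in turn, $3h$ fields of $r$ bits. A field either names a variable of its bucket or is blank, with all unused codes counted as blank. The form represents the sum modulo 2 of the variables it names. Every linear function of a light set of variables is represented by a form.

An input of $f$ is a list of $4T$ pairs of forms $(u,u')$, and each pair stands for the equation $u=u'$ over $\mathbb F_2$. The input length is
$$\ell=24T^2hr=O(m/\log^2m).$$
Call a list *trivial* if each pair consists of two identical words. Set $f=1$ on trivial lists. Set $f=-1$ if some $T$-tuple of clauses has no solution in common with the equations of the list. Set $f=0$ otherwise. The first two cases are disjoint by the initial check.

We can evaluate $f$ by trying every $T$-tuple of clauses and every assignment to its variables, and applying Gaussian elimination. Thus the table of $f$, and the instance of Proposition IV.2 with $s=1$ and $L=2\ell+3$, can be built in time $2^{o(m)}$.

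*The satisfiable case.* Fix a satisfying assignment. Consider the program that outputs $1$ exactly when this assignment satisfies all the equations. It outputs $f$ wherever $f\neq0$. It stores only part of one field, a parity bit and a failure bit, so its width is at most $4\cdot2^r=O(\nu/T)$. Therefore
$$\mathrm{OPT}=O(\ell\nu/T)\le m^{3/2+o(1)}. \tag{5}$$

*The unsatisfiable case.* Fix a program for $f$ of width $K=\mathrm{wd}(f)$.

*Claim.* Let $U$ be a light set and let $R\ge|U|$. Let $q$ be a node at which a pair begins, with at least $R$ pairs still to be read. Then there is a list $\sigma$ of $R$ pairs in the variables $U$ such that

- $\sigma$ leads from $q$ to the same node as some trivial list of $R$ pairs, and
- the equations of $\sigma$ have between $1$ and $K$ solutions in $\mathbb F_2^U$.

To prove this, fix a form for each linear function of $U$, and build $\sigma$ one pair at a time. Let $H$ be the span of the functions $u+u'$ over the pairs chosen so far.

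If $H$ has more than $K$ cosets in the space of linear functions of $U$, take one function from each coset. Two of them, $u$ and $u'$, lead from the current node to the same node. Append $(u,u')$. This pair has the same effect on the current node as $(u',u')$, and it increases $\dim H$. If $H$ has at most $K$ cosets, append a pair of identical blank forms.

The dimension can increase at most $|U|$ times, so after $R$ steps $H$ has at most $K$ cosets. The number of solutions is $2^{|U|}/|H|$, which is the number of cosets. This proves the claim. Fix one such list $\sigma(q,U,R)$ for each choice of arguments.

We now describe a strategy for the game. Let $U$ and $U'$ be the sets of variables seen by Alice and Bob. Then $U'\subseteq U$, $|U|\le3T$ and $|U'|\le T$. A player whose set is not light answers arbitrarily. Otherwise:

- Alice answers with a uniformly random solution of $\sigma(q_0,U,3T)$, where $q_0$ is the start node.
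- Bob picks a uniformly random node $q$ in the level that follows $3T$ pairs. He answers with a uniformly random solution of $\sigma(q,U',T)$.

Suppose that $U$ is light, so that $U'$ is light too. Let $q^*$ be the node reached by Alice's list. The concatenation $\sigma(q_0,U,3T)\,\sigma(q^*,U',T)$ ends at the same node as a trivial list, so its value under $f$ is not $-1$. Hence some assignment satisfies all its equations and all of Alice's clauses. With probability at least $K^{-3}$, Bob picks $q^*$ and both players answer with restrictions of this assignment. In that event they win.

It remains to show that $U$ is usually light. There are at least $\nu/3$ clauses, and at most $2B\nu/T$ of them meet a given bucket. If $U$ is not light, then at least $h$ of Alice's clauses meet one bucket. This has probability at most
$$T\binom Th\Big(\frac{6B}T\Big)^h\le\frac{T(6B)^h}{h!}\le\frac12$$
for large $m$. Consequently $1/(2K^3)\le2^{-cT}$, and
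$$\mathrm{OPT}\ge K\ge2^{(cT-1)/3}=2^{m^{1/2-o(1)}}. \tag{6}$$

By (5), an algorithm as in the statement would return at most $2^{m^{3\beta/2+o(1)}}$ states in the satisfiable case. Since $3\beta/2<1/2$, this is below the bound (6). The algorithm would therefore decide satisfiability in time $2^{o(m)}$, contrary to ETH. ∎

## V. A Context Tree Approximation for Complete Data

We next analyze a simple algorithm for complete instances, a class that contains all the hard instances above. The algorithm builds a context tree in the sense of Rissanen [16], refined to be unifilar as in [17]. Our contribution is the comparison of its size with $\mathrm{OPT}$.

> **Algorithm 1: Unifilar Context Tree**
>
> **Input:** A complete binary instance $(\mathbf y,L)$.
>
> 1. Mark a word $v$ with $|v|\le L$ as *clean* if $c(w)\approx c(w')$ for all histories $w,w'$ that end in $v$.
> 2. Mark $v$ as *safe* if $vz$ is clean for every word $z$, possibly empty, with $|vz|\le L$.
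> 3. Map each history to its shortest safe suffix.

**Proposition V.1.** *For any test, Algorithm 1 returns a feasible solution in polynomial time. The number of states is one more than the number of unsafe words.*

*Proof.* There are fewer than $2n$ words to examine, and all words of length $L$ are safe. Condition 1 holds because safe words are clean.

Suppose that distinct histories $w,w'$ map to $v$. Then $|v|<L$, and $vb$ is a safe suffix of both $w\cdot b$ and $w'\cdot b$. Both successors therefore map to the shortest safe suffix of $vb$, which gives condition 2.

Finally, a suffix of an unsafe word is unsafe. The unsafe words are thus the internal nodes of a full binary tree whose leaves are the states. ∎

**Theorem V.2.** *Let $k=\mathrm{OPT}$. Algorithm 1 returns at most $2^{k-1}$ states. If $k\ge2$, it also returns at most $5n\log k/\log n$ states.*

*Proof.* Let $S:W\to Q$ be optimal, with transition function $\delta$. A word $v$ is *synchronizing* if $\delta(q,v)$ does not depend on $q$. Let $F$ be the set of words that are not synchronizing. It is closed under taking substrings, and by (3) its words have length less than $L$.

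If $v$ is synchronizing and $|vz|\le L$, then all histories ending in $vz$ have the same state. Hence $v$ is safe. By Proposition V.1, it suffices to bound $1+|F|$.

*First bound.* This is the classical argument for definite automata [18]. Write $q\equiv_jq'$ if $\delta(q,v)=\delta(q',v)$ for all $v$ of length $j$. These equivalences become coarser as $j$ grows, and they remain constant once two consecutive ones agree. Since $\equiv_0$ has $k$ classes and $\equiv_L$ has one, $\equiv_{k-1}$ has one class. Thus every word of length $k-1$ is synchronizing, and $1+|F|\le2^{k-1}$.

*Second bound.* Let $(\xi_i)_{i\in\mathbb Z}$ be independent uniform bits, and put $S_j=S(\xi_{j-L+1}\cdots\xi_j)$. For $j\ge0$, let $D_j$ be the event that the observed value of $(S_j,\xi_1,\dots,\xi_j)$ is compatible with only one value of $\xi_0$.

If both values of $\xi_0$ are compatible with $(q,v)$ at time $j$, then both are compatible with $(\delta(q,b),vb)$ at time $j+1$. Hence $D_{j+1}\subseteq D_j$. Put $h=\lfloor L/2\rfloor$. The chain rule for mutual information and stationarity give
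$$\log k\ge I(S_h;\xi_0,\dots,\xi_h)=\sum_{j=0}^hI(S_j;\xi_0\mid\xi_1,\dots,\xi_j)\ge\sum_{j=0}^h\Pr(D_j)\ge(h+1)\Pr(D_h). \tag{7}$$

Let $Z$ be the number of triples $(a,v,b)$ with $a,b\in\{0,1\}$, $v\in F$, $|v|\ge h$, $av\notin F$ and $vb\notin F$. Fix such a triple and let $j=|v|$. The word $av$ sends all states to one state $q$. Since $v\in F$, some history $w$ ending in $v$ has $S(w)\ne q$. This history must end in $(1-a)v$. Associate with the triple the event
$$\xi_{j-L+1}\cdots\xi_{j+1}=wb,$$
which has probability $1/(2n)$.

On this event $D_j$ holds, because $\xi_0=a$ would force $S_j=q$. The event $D_{j+1}$ fails, because $vb$ is synchronizing. So the event lies in $D_j\setminus D_{j+1}\subseteq D_h$. Events with different $j$ are therefore disjoint. Events with the same $j$ are disjoint because $\xi_0\cdots\xi_{j+1}$ identifies the triple. By (7),
$$Z\le\frac{2n\log k}{h+1}\le\frac{4n\log k}{L}. \tag{8}$$

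We count the same triples by left and right extensions, as is customary in the study of factor complexity [19]. Let $a_j$ be the number of words of length $j$ in $F$. For $v\in F$, let $\lambda(v)=|\{a:av\in F\}|$ and $\rho(v)=|\{b:vb\in F\}|$. Summing over the words $v\in F$ of length $j$, closure under substrings gives
$$\sum\lambda(v)=\sum\rho(v)=a_{j+1},\qquad\sum\lambda(v)\rho(v)\ge a_{j+2}.$$
Each $v\in F$ with $|v|\ge h$ occurs in $(2-\lambda(v))(2-\rho(v))$ triples. Hence
$$Z\ge\sum_{j\ge h}(4a_j-4a_{j+1}+a_{j+2})=4a_h+\sum_{j\ge h+2}a_j\ge\sum_{j\ge h}a_j,$$
where the last step uses $a_{h+1}\le2a_h$.

There are $2^h-1$ words of length less than $h$, and $2^h\le n/L$. With (8) and $L=\log n$, we obtain $1+|F|\le2^h+Z\le5n\log k/\log n$. ∎

## VI. Comparing the Upper and Lower Bounds

Algorithm 1 has approximation ratio $O(n\log\log n/\log^2n)$. Indeed, if $k\le L/2$, it returns at most $\sqrt n$ states. Otherwise its ratio is at most $5n\log k/(kL)=O(n\log L/L^2)$. Table II places these guarantees beside the lower bounds.

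**Table II. Polynomial time guarantees on complete binary instances**

| Measure | Achieved by Algorithm 1 | Unattainable |
|---|---|---|
| Approximation ratio | $O(N\log\log N/\log^2N)$ | $N^{1-\epsilon}$ for any $\epsilon>0$, unless P = NP |
| States returned when $\mathrm{OPT}=k$ | $2^{k-1}$ | $2^{O(k^\beta)}$ for any $\beta<1/3$, under ETH |

On arbitrary instances, giving each history its own state has ratio at most $N$. The exponent in Theorem IV.3 is therefore optimal for the general problem as well.

Theorem V.2 also limits any strengthening of the gap on complete data. When $\mathrm{OPT}\le N^\epsilon$ and $N$ is large, Algorithm 1 returns at most $5\epsilon N$ states. Unless P = NP, the bound $N^{1-\epsilon}$ in Theorem IV.3 thus cannot be replaced by $cN$ with a constant $c>0$ independent of $\epsilon$.

## VII. Conclusion and Future Directions

We have strengthened the NP-hardness theorem of Paulson and Griffin to inapproximability with the optimal exponent. The result needs only two symbols, applies to the standard statistical tests, and holds when all histories are observed equally often. For those tests, the difficulty on binary data comes from the unifilar constraint, since the problem without it is solvable in polynomial time.

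Two questions remain open here. Under ETH, the best polynomial time guarantee on complete data has the form $2^{k^{\Theta(1)}}$, but we have located the exponent of $k$ only between $1/3$ and $1$. Also, the proof of Theorem V.2 uses completeness, and we do not know which of its guarantees can be achieved when some histories are never observed.

## Appendix: Admissibility of the Standard Tests

For Pearson's test, (1) gives
$$X^2(c_+,c_-)=\frac{4d^2}{M},\qquad X^2(c_\pm,c_0)=\frac{4Md^2}{4M^2-d^2}.$$
With $d=\lceil\sqrt{\tau M/2}\rceil$, these tend to $2\tau$ and $\tau/2$ as $M\to\infty$. Every sufficiently large $M$ therefore satisfies Definition 1.

For the Kolmogorov–Smirnov test, the threshold in (2) is $\kappa/\sqrt M$. The differences of proportions are $d/M$ for $(c_+,c_-)$ and $d/(2M)$ for $(c_\pm,c_0)$. Hence $d=\lceil\frac32\kappa\sqrt M\rceil$ works for every sufficiently large $M$.
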